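# EXACT RESOLVING AT EVERY SEAT: LOSSLESS SAFETY CERTIFICATES FOR MULTIPLAYER SUBGAME RESOLVING

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents for large imperfect-information games fix a blueprint offline and revise it inside the public subgame that play enters. A revision can raise the Nash gap of the whole profile. The best subgame-local resolver for multiplayer games optimises an upper bound on that rise, and the bound is guaranteed to be exact only when no opponent has moved before the subgame. We remove both the loss and the restriction. For a seat with $m$ entry groups, the rest of the game reduces to a formula with $2m$ constants, and this count is optimal. The formulas give a two-player zero-sum gadget, linear in the size of the subgame, whose best-response value *equals* the Nash gap of the resolved profile. This holds at every public subgame of every finite perfect-recall game. The same formulas evaluate simultaneous updates by all seats. When $k$ live seats play a pairwise constant-sum subgame, the best simultaneous update can be approximated within a factor of $k$, and every smaller factor is NP-hard. When private information is close to independent, it admits an additive approximation scheme. Finally, we give a rule under which the seats may resolve in every subgame they reach, to any depth, while the induced profile stays within one Nash-gap budget.

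## 1 Introduction

Large imperfect-information games are played in two stages. A blueprint is computed in advance, and the agent then re-optimises the part of it that lies below the current public state. For two-player zero-sum games, Burch et al. (2014) showed how to do this without increasing exploitability.

Guarantees for independent strategies at three or more seats are recent. Li & Huang (2026) bound the rise in the Nash gap caused by a given update. Anonymous (2027) sharpens the bound to a convex *anchored certificate* and proves that its minimum is the value of a two-player zero-sum gadget. That gadget theorem is the result we improve.

The anchored certificate charges every increase in an opponent's continuation value and credits no decrease. Its two-sided variant is exact for opponents who have not yet acted. For other opponents, that paper obtains exactness only from a linear program over the whole game. The loss matters: on three-player Kuhn poker with a zero budget, it reports a median certified gain of only 0.37 of the best safe gain.

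The missing information is how an opponent would change its *earlier* play in reply to the update. We show that this information is small. With the other seats fixed outside the subgame, a best-response value is an expression in sums and maxima in which each entry value appears once. Such an expression contracts to a size proportional to its number of variables, however large the game is.

We make three contributions.

- **We make the gadget exact.** Its best-response value against every resolver strategy is the true Nash gap, with no condition on who has acted. It has at most $12n|S|$ nodes for $n$ seats and a subgame $S$ (Theorem 1). For a positive budget, one approximate gadget solve yields a safe update of nearly maximal gain (Corollary 3).
- **We determine the price of moving all seats together.** In pairwise constant-sum subgames, the approximation threshold is exactly the number of live seats. In general three-player constant-sum games, no non-trivial approximation is possible unless P = NP (Theorem 2). Near-independent private information restores an additive approximation scheme (Theorem 3).
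- **We certify every reached subgame at once.** Individually safe resolves can combine into a profile of maximal Nash gap. A rescaled certificate prevents this without solving any sibling subgame, and its division of the budget is optimal in the worst case (Theorem 4, Example 2).

## 2 Related Work

**Safe resolving with two players.** The terminate-or-follow gadget is due to Burch et al. (2014). Reach subgame solving (Brown & Sandholm, 2017) raises its terminate values by "gifts" from the opponent's earlier mistakes and divides each gift among subgames. Our thresholds in Corollary 1 and our shares in Section 6 extend these two ideas.

Milec et al. (2021) show that the standard gadgets mismeasure exploitability. Their *full gadget* measures it correctly by keeping the path from the root, so it grows with depth, and they ask for a gadget that does not. Theorem 1 provides one, for any number of seats, when play outside the subgame is fixed. We do not treat their depth-limited value functions.

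**Beyond zero-sum play.** Ling & Brown (2021) and Ling & Fang (2022) pass sufficient bounds down to subgames for Stackelberg and correlated equilibria. The works closest to ours are Li & Huang (2026) and Anonymous (2027). From the latter we take the setting, the adversary that selects a seat, and the division of each branch into two halves. We replace its margin half.

**Tools.** Contracting chains in an expression tree is classical (Miller & Reif, 1985). Cai et al. (2016) solve zero-sum polymatrix games by minimising the sum of best-response values, and we apply that objective to subgames. Our lower bounds use the hardness of cooperation without communication, which also underlies hardness results for team games (Celli & Gatti, 2018). Theorem 3 adapts the sampling method of Lipton et al. (2003), used for Bayesian games by Austrin et al. (2013) and for free games by Aaronson et al. (2014).

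## 3 Preliminaries and the Exact Certificate

**Games and subgames.** The game is finite, has $n$ seats and perfect recall. Payoffs lie in $[0,1]$, except in two constructions that are insensitive to rescaling. For a profile $\beta$, let
$$\mathrm{BRV}_p(\beta)=\max_y u_p(y,\beta_{-p}),\qquad r_p=\mathrm{BRV}_p-u_p,\qquad \mathsf{Gap}=\max_p r_p .$$

Fix a blueprint $\beta$. For a history $h$, let $c_h$ be its chance weight, $\pi_p(h)$ the reach of seat $p$, and $\pi_{-p}(h)=c_h\prod_{q\ne p}\pi_q(h)$.

A *public subgame* $S$ is a set of histories that is closed under descendants and splits no information set. Its earliest histories are its *entries*. As in Anonymous (2027), the information of seat $p$ partitions the entries into $m_p$ *groups* with two properties:

- The past information sets and actions of $p$ are the same throughout a group.
- Each information set of $p$ in $S$ lies below a single group.

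A group $\eta$ of seat $p$ has weight $\omega_\eta=\sum_{e\in\eta}\pi_{-p}(e)$.

**Resolves.** A *joint resolve* $\sigma$ gives every seat a strategy in $S$. The profile $\beta[\sigma]$ plays $\sigma$ in $S$ and $\beta$ elsewhere. A *unilateral resolve* changes only seat $i$, to a point $x$ of its sequence-form polytope $X$ in $S$. We then write $\beta[x]$ and $\delta_p(x)=u_p(\beta[x])-u_p(\beta)$. A resolve is *$\tau$-safe* if its gap is at most $\mathsf{Gap}(\beta)+\tau$.

Let $u_p(e;\sigma)$ be the expected payoff below entry $e$. For a group $\eta$ of seat $p$, put
$$v_\eta(\sigma)=\max_y\sum_{e\in\eta}\pi_{-p}(e)\,u_p(e;y,\sigma_{-p}),\qquad U_p(\sigma)=\sum_e\pi_{-p}(e)\pi_p(e)\,u_p(e;\sigma).$$
Write $v_p$ for the vector of group values of $p$. Both $v_p$ and $U_p$ are computed inside $S$. We have $u_p(\beta[\sigma])=o_p+U_p(\sigma)$, where the constant $o_p$ is the payoff collected outside $S$.

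In this notation the anchored certificate is
$$C_{\rm anc}(x)=\max\Big(r_i(\beta)-\delta_i,\ \max_{j\ne i}\big[r_j(\beta)+K_j-\delta_j\big]\Big)-\mathsf{Gap}(\beta),$$
where $K_j=\sum_\eta[v_\eta(x)-v_\eta(\beta)]_+$ sums over the groups of $j$. It bounds $\mathsf{Gap}(\beta[x])-\mathsf{Gap}(\beta)$ from above (Anonymous, 2027, Proposition 1).

**Definition 1 (Formula).** A *formula* is an expression built from real constants and variables by binary $+$ and $\max$, with no variable used twice. A *weighting* gives each node a positive mass. The root has mass 1, the children of a maximum inherit its mass, and the children of a sum divide its mass.

Every formula is convex, piecewise linear and non-decreasing.

**Lemma 1 (Interface).** *For each seat $p$ there is a formula $F_p$ with at most $10m_p-5$ nodes such that, for every joint resolve $\sigma$,*
$$r_p(\beta[\sigma])=F_p(v_p(\sigma))-o_p-U_p(\sigma).\tag{1}$$
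*It is computed in one pass over the game outside $S$. It has a weighting in which $v_\eta$ has mass $\omega_\eta$ and every constant lies between 0 and its mass.*

We call $F_p$ the *interface* of seat $p$; Appendix A gives the proof. The pass is the same backward induction that computes $r_p(\beta)$, which $C_{\rm anc}$ also requires. The interface does not depend on play inside $S$. It therefore stays exact after any number of resolves there, with no further whole-game best responses.

**Proposition 1 (Optimal size).** *The function $F_p-o_p$ can be written as a formula with at most $2m_p$ constants. Conversely, for every $m$ there is a family of games with the following properties. Its members differ only in the payoffs outside $S$ of one seat, which has $m$ groups. No continuous summary of those payoffs by fewer than $2m$ real numbers determines the function $x\mapsto\mathsf{Gap}(\beta[x])$.*

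In poker the interface has a closed form.

**Corollary 1 (Thresholds).** *Suppose no information set of $p$ outside $S$ precedes two different groups of $p$. Then there are $\alpha\in\mathbb R$ and $f_\eta\in\mathbb R\cup\{-\infty\}$ with*
$$F_p(v)=\alpha+\sum_\eta\max(f_\eta,v_\eta).$$

The hypothesis holds when all private information is dealt first and all actions are public. The deficit $K_j$ corresponds to setting $f_\eta=v_\eta(\beta)$, and the two-sided deficit to setting $f_\eta=-\infty$. The true threshold is the value at which entering $S$ becomes worthwhile with hand $\eta$.

## 4 Exact Resolving: Linear Program and Gadget

**The exact gadget.** The resolver, seat $i$, faces an adversary. The adversary names a seat $p$, and a fair coin selects one of two halves. All payoffs below go to the adversary and are then doubled.

The *deviation half* descends the weighted formula $F_p$ from its root, in full view of the adversary.

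- At a maximum, the adversary selects a child.
- At a sum, chance selects a child in proportion to mass.
- At a constant $\kappa$ of mass $w$, the game ends with payoff $\kappa/w$.
- At a variable $v_\eta$ of mass $w$, chance draws $e\in\eta$ with probability $\pi_{-p}(e)/\omega_\eta$, and play continues below $e$. The adversary moves for $p$, the resolver moves for $i$ if $i\ne p$, and the other seats follow $\beta$. A terminal $z$ pays $(\omega_\eta/w)\,u_p(z)$.

In the *payoff half*, chance draws each entry with its blueprint probability. The resolver moves for $i$, the others follow $\beta$, and a terminal $z$ pays $-u_p(z)$. With the remaining probability the game ends at once and pays minus the blueprint payoff of $p$ conditional on missing $S$. The resolver's information sets are shared by all copies of $S$.

**Theorem 1 (Exact gadget).** *For every game, blueprint, public subgame $S$ and resolving seat, the gadget is a two-player zero-sum game with perfect recall. It has payoffs in $[-2,2]$ and at most $\sum_p(2|S|+10m_p)\le12n|S|$ nodes. Against every $x\in X$, the adversary's best-response value equals $\mathsf{Gap}(\beta[x])$. The value of the gadget is therefore $\min_{x\in X}\mathsf{Gap}(\beta[x])$.*

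*Proof sketch.* By induction, the game below a subformula $H$ of mass $w$ is worth $H(v_p(x))/w$. The two halves then add up to the right side of (1), and the root maximises over seats. Appendix A contains the full proof. □

Counterfactual regret minimisation (Zinkevich et al., 2007) on this gadget thus minimises the true gap.

**Corollary 2 (No localisation loss).** *Given the interfaces, minimising $\mathsf{Gap}(\beta[x])$ is a linear program of size $O(n|S|)$. So is maximising $\delta_i(x)$ over all $\tau$-safe resolves, for any $\tau\ge0$.*

*Proof.* Each $U_p$ is affine in $x$. The epigraph of $v_\eta(x)$ is described by the dual of the sequence-form best-response program below $\eta$ (Koller et al., 1996). Add one variable for each operation of $F_p$, with one equality for a sum and two inequalities for a maximum. Since $F_p$ is non-decreasing, these constraints describe the epigraph of (1). □

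Table 1: Programs for a unilateral resolve.

| Program | Size governed by | Guaranteed exact |
|---|---|---|
| Anchored (Anonymous, 2027) | the subgame | no |
| Two-sided hybrid (Anonymous, 2027) | the subgame | if no opponent acts before $S$ |
| Exact-safe (Anonymous, 2027) | the whole game | always |
| Theorem 1, Corollary 2 | the subgame | always |

**One solve for a budget.** Anonymous (2027) recovers the budgeted optimum by searching over penalised gadgets. For $\tau>0$, a single explicit penalty is enough. Put
$$B=\mathsf{Gap}(\beta)+\tau,\qquad \lambda=r_i(\beta)/\tau,\qquad E(x)=[\mathsf{Gap}(\beta[x])-B]_+.$$
Give the adversary an extra root action paying $B$, and scale the gadget by $\lambda$. Let a fair coin choose between the result and the payoff half of seat $i$, with payoffs doubled. The resolver's guaranteed payoff in this game is $\delta_i(x)-\lambda E(x)$ plus a constant.

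**Corollary 3 (Single solve).** *If $\hat x$ is $\varepsilon$-optimal in this game and $E=E(\hat x)$, then $\tilde x=(\tau\hat x+E\beta_i)/(\tau+E)$ is $\tau$-safe. Its gain is within $\varepsilon$ of the largest $\tau$-safe gain.*

*Proof.* The gap is convex in $x$, and at $\hat x$ it is at most $\mathsf{Gap}(\beta)+\tau+E$. Hence $\mathsf{Gap}(\beta[\tilde x])\le B$. Since $\delta_i(\hat x)\le r_i(\beta)$,
$$\delta_i(\tilde x)=\delta_i(\hat x)-\frac{E}{\tau+E}\,\delta_i(\hat x)\ \ge\ \delta_i(\hat x)-\lambda E .$$
The right side is at least $\delta_i(x)-\varepsilon$ for every $x$ with $E(x)=0$. □

## 5 The Price of Joint Resolving

Identity (1) holds when all seats change together, so it also lets us target
$$\mathsf{Gap}^*=\min_\sigma\mathsf{Gap}(\beta[\sigma]).$$
This is the least gap that any procedure confined to $S$ can reach. We assume that the seats run the same deterministic algorithm and each plays its own component. Their strategies remain independent.

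**Definition 2 (Pairwise constant-sum subgame).** $S$ is *pairwise constant-sum* on a set $L$ of $k\ge2$ *live* seats if the following hold at every entry $e$.

1. Seats outside $L$ do not move in $S$, and their payoffs depend only on $e$.
2. The total $\sum_{p\in L}u_p(e;\sigma)$ does not depend on $\sigma$.
3. For $p\in L$, we have $u_p(e;\sigma)=\sum_{q\in L\setminus\{p\}}u_{pq}(e;\sigma_p,\sigma_q)$, with each term affine in each sequence-form argument.

Nothing is assumed outside $S$. Every rake-free poker subgame in which all but two seats have folded qualifies with $k=2$.

**Theorem 2 (Approximation threshold).**

*(a) If $S$ is pairwise constant-sum with $k$ live seats, one linear program of size polynomial in $n|S|$ yields a joint resolve with gap at most $\min\{\mathsf{Gap}(\beta),\,k\,\mathsf{Gap}^*\}$.*

*(b) For every fixed $k\ge2$ and $1\le k'<k$, achieving gap at most $k'\,\mathsf{Gap}^*$ on this class is NP-hard. For $k=2$ this holds even in two-player zero-sum games.*

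*(c) For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\mathsf{Gap}^*=0$ from $\mathsf{Gap}^*\ge1-\varepsilon$ in three-player constant-sum games.*

*Proof of (a).* For a live seat $p$, condition 3 gives
$$u_p(e;y,\sigma_{-p})=\sum_{q\in L\setminus\{p\}}u_p(e;y,\sigma_q,\beta_{-pq})-(k-2)\,u_p(e;y,\beta_{-p}).$$
This is affine in $y$ and jointly affine in $\sigma_{-p}$, with coefficients computable from $S$. By condition 2, $\sum_{p\in L}U_p$ is constant. Therefore
$$\Sigma(\sigma):=\sum_{p\in L}r_p(\beta[\sigma])=\sum_{p\in L}F_p(v_p(\sigma))+\text{constant},$$
and minimising $\Sigma$ is a linear program as in Corollary 2.

Let $\sigma$ minimise $\Sigma$, and let $\sigma^*$ attain $\mathsf{Gap}^*$. Best-response gains are non-negative, so every live seat has
$$r_p(\beta[\sigma])\le\Sigma(\sigma)\le\Sigma(\sigma^*)\le k\,\mathsf{Gap}^*.$$
By condition 1, the gains of the other seats do not depend on the resolve, so they are at most $\mathsf{Gap}^*$. Use (1) to return the better of $\sigma$ and the blueprint. □

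Parts (b) and (c) are proved in Appendix A. For $k=2$ the objective separates, and each live seat minimises the other's interface on its own. Splicing the two answers gives gap at most $2\,\mathsf{Gap}^*$.

**Near-independent private information.** The hard instances use strongly correlated private information. Given positive probability vectors $\mu_p$ on the groups of each seat, say that $S$ has *density* $\rho$ if
$$\sum_{e\in\eta_1\cap\dots\cap\eta_n}c_e\le\rho\prod_p\mu_p(\eta_p)\qquad\text{for all }(\eta_1,\dots,\eta_n).$$
Independent types followed by public actions allow $\rho=1$. For poker, take $\mu_p$ uniform on the hands compatible with the board. Then $1/\rho$ can be taken to be the probability that independently drawn hands are disjoint.

A *plan* is a pure strategy of a seat below one of its groups. Let $m=\max_pm_p$, and let $N\ge2$ bound the number of plans per group.

**Theorem 3 (Approximation scheme).** *For arbitrary payoffs in $[0,1]$ and any $\varepsilon\in(0,1)$, a joint resolve with gap at most $\min\{\mathsf{Gap}(\beta),\,\mathsf{Gap}^*+\varepsilon\rho\}$ can be computed deterministically from $S$ and its interfaces in time*
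$$(mN)^{O(n^4\varepsilon^{-2}\log N)}\cdot\mathrm{poly}(\text{input size}).$$

For a fixed number of seats, betting tree and accuracy, this is polynomial in the number of hands, although the exponent is large. Appendix A proves the theorem. It also shows that the factor $\rho$ is needed unless P = NP, and that the exponent must grow under the Exponential Time Hypothesis.

## 6 Every Subgame: Nested Updates and Online Safety

A certificate for $S$ assumes blueprint play elsewhere. An agent that resolves wherever it arrives has changed its strategy in all those subgames, including the ones it does not visit in this hand. Sibling subgames can then spend the same slack (Example 2). The ledger of Anonymous (2027) accounts for several resolves, but each of them must actually be computed. We give a rule that solves only the subgames on the realised path.

**Accounts and shares.** Fix a finite tree of public subgames in which the children of a subgame are disjoint subsets of it. By perfect recall, each group of a child lies below one group of its parent. Give each child a *share* $\theta>0$, with siblings' shares summing to at most 1.

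An *account* on $S$ is a family of functions
$$R_p(\sigma)=\big(H_p(v_p(\sigma))-U_p(\sigma)\big)/\Theta,$$
where each $H_p$ is a formula and $\Theta>0$. Entry weights come from the strategies already committed above $S$. The root account is (1). Every formula has a weighting, so the gadget and programs of Section 4 apply to accounts, with rescaled payoffs.

**The rule.** Let $B=\mathsf{Gap}(\beta)+\tau$ with $\tau\ge0$. On reaching $S$, the seats use a common deterministic procedure to choose any joint resolve $\sigma$ that is *admissible*, meaning $\max_pR_p(\sigma)\le B$. They follow $\sigma$ until play enters one of the children $S_1,\dots,S_d$.

Hold $\sigma$ fixed outside the children. Then $R_p$ depends on play in $S_t$ only through the pair $z^t=(v_p,U_p)$ computed in $S_t$. Write $R_p=\Phi_p(z^1,\dots,z^d)$, and let $\bar z^t$ be the value of $z^t$ under $\sigma$. The child that is entered receives
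$$R^t_p=\Phi_p\Big(\bar z^1,\ \dots,\ \bar z^t+\frac{z^t-\bar z^t}{\theta_t},\ \dots,\ \bar z^d\Big).\tag{2}$$
Thus a child is charged as if its change were $1/\theta_t$ times as large and no sibling changed.

**Theorem 4 (Online safety).**

*(a) Equation (2) defines an account. It is computed from the parent subgame and its account, and needs at most $2m_p$ constants for a seat with $m_p$ groups in the child. The inherited strategy is admissible for it.*

*(b) The profile induced by applying the rule in every subgame of the tree has gap at most $\mathsf{Gap}(\beta)+\tau$.*

*(c) Suppose a unilateral change in $S_t$, made alone, is admissible for the parent and gains $g$. Then the same seat has a change that is admissible for the child and gains $\theta_tg$.*

The proof is in Appendix A. The bound in (b) is independent of the depth and of the number of subgames. Along a chain of subgames with shares equal to 1, the accounts are the exact gains.

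## 7 Worked Examples

**Example 1: the anchored certificate can have the wrong sign.** Seat $j$ publicly chooses Out or In, each with blueprint probability $1/2$. Out pays $j$ nothing. In leads to $S$, where seat $i$ either concedes and pays $j$ one unit, or holds and pays nothing. Let $u_i=1-u_j$, and let a third seat be inert. The blueprint concedes.

If $i$ holds with probability $t$, then $r_i=r_j=(1-t)/2$, while $K_j=0$ and $\delta_j=-t/2$. Hence
$$C_{\rm anc}=t/2,\qquad \mathsf{Gap}(\beta[x])-\mathsf{Gap}(\beta)=-t/2 .$$
The two-sided variant does not apply to $j$, which has acted. The minimum-certificate resolve and the 0-certified resolve both keep the blueprint. The exact gadget returns $t=1$, which gains $1/2$ and produces a Nash equilibrium.

**Example 2: safe resolves need not combine.** List payoffs in the order $i$, $j$, third seat. Seat $j$ chooses Out, with payoffs $(0,1,0)$, or In. After In, chance publicly selects one of $d\ge2$ subgames uniformly. There seat $i$ either passes, with payoffs $(0,1,0)$, or takes, with payoffs $(1/d,\,0,\,1-1/d)$. The blueprint plays In and passes, so its gap is $r_i=1/d$.

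If $i$ takes with probability $x_t$ in subgame $t$, then $r_j=\sum_tx_t/d$ and $r_i\le1/d$. Taking in a single subgame is 0-safe, has $C_{\rm anc}=0$, and uniquely maximises the payoff of $i$ there. An agent that does so in whichever subgame it reaches raises the gap from $1/d$ to 1.

The combined update is 0-safe exactly when $\sum_tx_t\le1$. Moreover, $x_t$ is the fraction of the single-subgame safe gain obtained in subgame $t$. No safe rule can therefore guarantee fractions summing to more than 1, which shows that Theorem 4(c) is tight.

## 8 Conclusion

Restricting a multiplayer resolver to its subgame need not cost any accuracy. Two constants per entry group recover the exact Nash gap, and a linear-size zero-sum gadget minimises it for one seat. For simultaneous updates, the remaining obstacle is computational, with a sharp threshold in pairwise constant-sum subgames.

Like the anchored certificate, our results need an offline best-response computation and subgames evaluated to their terminals. Certification with approximate depth-limited values, posed by Li & Huang (2026), is not addressed here.

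## Reproducibility Statement

The paper reports no experiments. All new results are proved in the main text or Appendix A, and the examples can be checked by hand.

## AI Use Statement

An AI system produced the results and the text. The proofs have not been checked by a proof assistant.

## A Proofs

### A.1 Proofs of Lemma 1 and Corollary 1

**Backward induction.** Let $s$ be the empty sequence of $p$, or a sequence ending at an information set outside $S$. Let $Z(s)$, $\mathcal I(s)$ and $\mathcal E(s)$ be, respectively, the outside terminals, the outside information sets of $p$, and the groups of $p$ at which the sequence of $p$ is $s$. Define
$$V(s)=\sum_{z\in Z(s)}\pi_{-p}(z)u_p(z)+\sum_{\eta\in\mathcal E(s)}v_\eta+\sum_{I\in\mathcal I(s)}\max_aV(Ia).\tag{3}$$

Different groups share no information set of $p$, and the reach of $p$ is constant on each group. Whatever $p$ does outside $S$, its best continuation below $\eta$ therefore contributes its own reach times $v_\eta(\sigma)$. Perfect recall lets us optimise the outside choices by (3). Thus $\mathrm{BRV}_p(\beta[\sigma])$ is $V(\varnothing)$ evaluated at $v_p(\sigma)$.

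Each variable occurs once. No constant depends on $\sigma$, because a history outside $S$ has no ancestor in $S$.

**Masses.** Give each terminal, group and information set in (3) the total $\pi_{-p}$-weight of its histories. After $s$, play next meets exactly one member of $Z(s)$, $\mathcal E(s)$ or $\mathcal I(s)$. Their masses therefore sum to 1 if $s=\varnothing$, and to the mass of $I$ if $s=Ia$.

Terms of mass zero have value zero, and we delete them. After making all operations binary, we have a weighted formula in which each constant lies between 0 and its mass. This property is preserved when two constants are added and their masses are added. It is also preserved by the maximum of two constants of equal mass.

**Contraction.** Evaluate every subformula that has no variable. If a variable remains, consider the variables and the operations with a variable on both sides. They form a binary skeleton with at most $2m_p-1$ nodes.

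Above each skeleton node lies a chain of operations with one constant argument. Each chain reduces to $G\mapsto\max(f,b+G)$, where either operation may be absent, by the identities
$$\kappa+\max(f,b+G)=\max\big(\kappa+f,\ (\kappa+b)+G\big),$$
$$\max\big(\kappa,\max(f,b+G)\big)=\max\big(\max(\kappa,f),\ b+G\big).$$
Both identities preserve the weighting and the bound on the constants. A reduced chain has at most four nodes, so the total is at most $5(2m_p-1)$. Each original node takes a constant number of operations. Subtracting $u_p=o_p+U_p$ gives (1). □

Under the hypothesis of Corollary 1, every maximum in (3) contains at most one variable. Hence $V(\varnothing)$ is a sum of constants and one-variable chains. Each chain equals $b+\max(f-b,v_\eta)$, with $f=-\infty$ if its maximum is absent. □

### A.2 Proof of Proposition 1

**Upper bound.** Define a *core* to be a variable, or one of
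$$\max(f,G)+\max(f',G'),\qquad \max(G,\ b+G'),$$
where $G$ and $G'$ are cores. We allow $f$ and $f'$ to be $-\infty$, meaning that the maximum is omitted. A core on $m$ variables has at most $2(m-1)$ constants.

We claim that every formula with a variable equals $\alpha+\max(f,G)$ for some core $G$. Adding a constant changes only $\alpha$. Taking a maximum with a constant changes only $f$. The sum of two such expressions is $\alpha+\alpha'$ plus a core of the first kind. With $b=\alpha'-\alpha$, their maximum is
$$\alpha+\max\big(\max(f,\ b+f'),\ \max(G,\ b+G')\big).$$
The claim follows by induction, and gives at most $2m$ constants.

**Lower bound.** Only seat $j$ has non-zero payoffs. We quote each payoff multiplied by the chance probability of the information set at which it is chosen.

Chance draws $\xi$ uniformly from $\{0,\dots,m\}$, and $j$ learns whether $\xi=0$. If so, $j$ chooses between payoffs $\alpha$ and 0. Otherwise play passes through stages $t=1,\dots,m$. At a stage $t<m$, seat $j$ may first quit for $g_t$. It then learns whether $\xi=t$. If so, it may quit for $f_t$ or enter $S$; if not, the next stage begins. At stage $m$ it chooses between $f_m$ and entering $S$.

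In $S$, seat $i$ sees $\xi$ and awards $j$ the payoff 1 with probability $x_\xi$, and 0 otherwise. A third seat never learns $\xi$. The blueprint of $j$ chooses 0 when $\xi=0$ and never quits.

Put $g_m=f_m$, and let the $2m$ parameters range over the non-empty open set
$$\alpha>0,\qquad f_t>0,\qquad g_t>f_t+g_{t+1}\ \ (t<m),\qquad g_1<1 .$$
Then $\mathsf{Gap}(\beta[x])=\alpha+W_1-\sum_tx_t$, where
$$W_m=\max(f_m,x_m),\qquad W_t=\max\big(g_t,\ \max(f_t,x_t)+W_{t+1}\big).$$

Evaluate this at $0/1$ vectors:

- If all coordinates are 1, the gap is $\alpha$.
- If only coordinate $t$ is 0, the gap is $\alpha+f_t$.
- If exactly the coordinates from $t$ onwards are 0, the gap is $\alpha+g_t$.

The gap function thus determines all $2m$ parameters, so a summary that determines it is injective. By invariance of domain, no continuous injection maps a non-empty open subset of $\mathbb R^{2m}$ into a Euclidean space of lower dimension. □

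### A.3 Proof of Theorem 1

**Perfect recall.** The adversary observes the chosen seat, the coin and the path through the formula. Below a variable it has the information sets of $p$ under that group. It therefore has perfect recall.

Two histories in one information set of $i$ have the same sequence of $i$ in the original game. Since $S$ splits no information set, they also have the same sequence inside $S$. The resolver makes no other move in the gadget, so it has perfect recall and its strategy set is $X$.

**Value.** Fix $x$. We show that the adversary's best-response value below a subformula $H$ of mass $w$ is $H(v_p(x))/w$. This is immediate for a constant, and it is the definition of $v_\eta$ for a variable.

The two children of an operation share no information set of the adversary, so they can be optimised separately. At a maximum the value is $\max(H_1/w,H_2/w)$. At a sum it is
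$$\frac{w_1}{w}\cdot\frac{H_1}{w_1}+\frac{w_2}{w}\cdot\frac{H_2}{w_2}=\frac{H_1+H_2}{w}.$$

The deviation half is therefore worth $F_p(v_p(x))$, and the payoff half is worth $-o_p-U_p(x)$. The coin and the doubling add these values, which gives $r_p(\beta[x])$ by (1). The root takes the maximum over $p$.

**Range and size.** Under the weighting of Lemma 1, undoubled payoffs lie in $[0,1]$ in the deviation half and in $[-1,0]$ in the payoff half. The branch of $p$ has one coin, at most $10m_p-5+|S|$ nodes in the deviation half, and at most $|S|+2$ in the payoff half. Adding the root and using $m_p\le|S|$ gives the bound. □

### A.4 Proof of Theorem 2(b) and (c)

A *two-prover game* consists of a distribution on pairs of questions and an acceptance predicate on questions and answers. Each prover answers its own question without seeing the other's. The *value* is the largest acceptance probability, and private randomisation cannot exceed it.

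We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998). For every $\varepsilon\in(0,1)$ there is a fixed answer alphabet for which it is NP-hard to distinguish value 1 from value at most $\varepsilon$.

**(b)** Seats $1,\dots,k$ publicly choose Out or In in turn, and the blueprint always chooses In. Out by seat 1 ends the game with payoff 1 to seat 1 and $-1/(k-1)$ to every other seat. Out by another seat ends it with all payoffs 0.

If all seats choose In, chance draws a pair of questions. It shows the first to seat 1 and the second to all other seats, and $S$ begins. Every seat answers without seeing the other answers. Each seat $j\ge2$ pays $1/k$ to seat 1 if the answers of seats 1 and $j$ are accepted. The game is zero-sum, $S$ is pairwise constant-sum, and the size is polynomial for fixed $k$.

Fix a joint resolve, and let $w_j$ be the acceptance probability of the pair $(1,j)$. Out is a best response for every seat, so
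$$r_1=1-\frac1k\sum_{j\ge2}w_j,\qquad r_j=\frac{w_j}{k}\quad(j\ge2).$$
If the value is 1, all $w_j$ can equal 1, and $\mathsf{Gap}^*\le1/k$. If the value is at most $\varepsilon$, every resolve has gap at least $1-\varepsilon$. Choose $\varepsilon<1-k'/k$. Evaluating the gap of a $k'$-approximate resolve then distinguishes the two cases.

**(c)** Seat 1 chooses Out, with payoffs $(1,0,0)$, or In, which is its blueprint action. After In, chance deals the questions to seats 1 and 2, and they answer privately in $S$. Acceptance pays $(1,0,0)$ and rejection pays $(0,0,1)$.

Seat 2 has constant payoff and seat 3 has no move, so both have gain 0. The gain of seat 1 is the rejection probability. Hence $\mathsf{Gap}^*$ equals one minus the value of the two-prover game. □

### A.5 Proof of Theorem 3

**A seminorm that controls the gap.** By perfect recall, a strategy of $p$ in $S$ is equivalent to a distribution $\sigma_p(\cdot\mid\eta)$ on plans for each group $\eta$. Associate with it the probability measure $\nu^{\sigma_p}(\eta,a)=\mu_p(\eta)\sigma_p(a\mid\eta)$.

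For tuples $\boldsymbol\eta$ of groups and $\mathbf a$ of plans, let
$$Q_j(\boldsymbol\eta,\mathbf a)=\frac{\sum_{e\in\eta_1\cap\dots\cap\eta_n}c_e\,u_j(e;\mathbf a)}{\prod_q\mu_q(\eta_q)}\in[0,\rho].$$
For a signed measure $\nu$ on the group–plan pairs of $p$, define
$$\|\nu\|=\mathbb E_{\boldsymbol\eta_{-p}\sim\mu_{-p}}\ \max_{j,\ \mathbf a_{-p}}\Big|\sum_{\eta_p,a_p}\nu(\eta_p,a_p)\,\pi_p(\eta_p)\,Q_j(\boldsymbol\eta,\mathbf a)\Big|.$$

Suppose $p$ switches from $\sigma_p$ to $\sigma'_p$ inside $S$, while the other seats use arbitrary whole-game strategies. Payoffs collected outside $S$ do not change. Inside $S$, the other seats contribute reach factors in $[0,1]$ and distributions on plans. Every payoff therefore changes by at most $\|\nu^{\sigma_p}-\nu^{\sigma'_p}\|$. The same bound holds for every best-response value, so
$$|\text{change in }\mathsf{Gap}|\le2\,\|\nu^{\sigma_p}-\nu^{\sigma'_p}\|.\tag{4}$$

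**A small net.** Put $\gamma=\varepsilon/(4n)$, $M=nN^{n-1}$ and $T=\lceil\ln(2M)/(2\gamma^2)\rceil$. Let $\sigma^*$ attain $\mathsf{Gap}^*$, and let $\hat\nu$ be the empirical measure of $T$ independent samples from $\nu^{\sigma_p^*}$.

For fixed $\boldsymbol\eta_{-p}$, the maximum in $\|\hat\nu-\nu^{\sigma^*_p}\|$ ranges over at most $M$ centred sample means of variables in $[0,\rho]$. Hoeffding's lemma and the sub-Gaussian maximal inequality bound its expectation by
$$\rho\sqrt{\ln(2M)/(2T)}\le\rho\gamma .$$
Averaging over $\boldsymbol\eta_{-p}$ shows that some sample satisfies $\|\hat\nu-\nu^{\sigma_p^*}\|\le\rho\gamma$.

For each of the at most $(mN)^T$ possible samples, compute a strategy $\sigma_p$ minimising $\|\hat\nu-\nu^{\sigma_p}\|$. This is a linear program of size $(mN)^{O(n)}$. By the triangle inequality, the resulting list contains a strategy within $2\rho\gamma$ of $\sigma_p^*$.

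**The algorithm.** Use (1) to evaluate the blueprint and every profile formed from the $n$ lists, and return the best. Applying (4) once per seat shows that some listed profile has gap at most $\mathsf{Gap}^*+4n\rho\gamma=\mathsf{Gap}^*+\varepsilon\rho$. There are at most $(mN)^{nT}$ such profiles, and $nT=O(n^4\varepsilon^{-2}\log N)$. □

**Limits of the scheme.** The instances of Theorem 2(c) have constant $n$ and $N$. The error $\varepsilon\rho$ therefore cannot be replaced by $\varepsilon$ unless P = NP.

With independent uniform questions, the same construction has $\rho=1$. Under the Exponential Time Hypothesis, approximating the value of such a game of size $s$ within a sufficiently small constant requires time $s^{\widetilde\Omega(\log s)}$ (Aaronson et al., 2014, Corollary 8). For unrestricted $N$, this rules out polynomial time at fixed accuracy.

### A.6 Proof of Theorem 4

**(a)** Apply recursion (3) below each group of $S$, with $\sigma$ fixed outside the children and the children's groups as variables. Each such variable appears below one group of $S$. Substituting into $H_p$, and absorbing the payoff collected outside the children, gives a formula $G_p$ with
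$$\Phi_p(z^1,\dots,z^d)=\frac1\Theta\Big(G_p(v^1,\dots,v^d)-\sum_tU^t\Big),\qquad z^t=(v^t,U^t).$$
In particular, $\Phi_p$ is convex and is non-decreasing in every group value.

Multiply (2) by $\Theta\theta_t$. Positive scaling commutes with sums and maxima. The first term is therefore obtained from $G_p$ in three steps: fix the other children's variables, multiply all constants by $\theta_t$, and replace each remaining $v_\eta$ by $v_\eta-(1-\theta_t)\bar v_\eta$. The result is again a formula. The second term becomes $-U^t$ plus a constant.

Thus $R^t$ is an account with scale $\Theta\theta_t$, and the normal form of Section A.2 bounds its number of constants. At the inherited strategy, $z^t=\bar z^t$, so $R_p^t=R_p(\sigma)\le B$.

**(b)** We show, from the leaves of the tree upwards, that the final strategy in each subgame is admissible for that subgame's account. At a leaf this is the rule itself.

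At any other subgame, let $z=(z^1,\dots,z^d)$ collect the children's final values. The children are disjoint and closed under descendants, so play in one does not affect the entry weights of another. Let $\zeta^t$ be the argument of $\Phi_p$ in (2). By induction, $\Phi_p(\zeta^t)\le B$. By the rule, $\Phi_p(\bar z)\le B$. Since
$$z=\sum_t\theta_t\,\zeta^t+\Big(1-\sum_t\theta_t\Big)\bar z,$$
convexity gives $\Phi_p(z)\le B$. At the root, $R_p$ is the true gain $r_p$, which proves (b).

**(c)** Let $x$ be the given change by seat $i$, and put $x'=(1-\theta_t)\sigma_i+\theta_tx$ in the sequence form of $S_t$. Payoffs are affine in the strategy of $i$, so $x'$ gains $\theta_tg$ and
$$\bar U^t+\frac{U^t(x')-\bar U^t}{\theta_t}=U^t(x).$$
Group values are convex in that strategy, so coordinatewise
$$\bar v^t+\frac{v^t(x')-\bar v^t}{\theta_t}\le v^t(x).$$
Since $\Phi_p$ is non-decreasing in the group values, $R_p^t(x')$ is at most the parent's account after the change $x$. By assumption, that is at most $B$. □
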